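# Multiclass Agnostic Boosting: The Threshold, the Sample Complexity, and the Limit of Efficient Boosters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With more than two labels, a learner that beats random guessing on noiseless data need not be boostable. We determine what happens when the learner beats random guessing in the agnostic sense, retaining a fraction $\gamma$ of the best correlation up to an additive slack $\varepsilon_0$. For any number $k$ of labels, the answer is governed by one explicit number $\nu=\nu(k,\gamma,\varepsilon_0)$. Boosting to the optimal error is possible with lists of $\lfloor\nu\rfloor$ labels and impossible with fewer than $\nu-1$. In particular, ordinary classification is boostable for $\nu<2$ and not for $\nu>2$. We settle its sample complexity up to logarithmic factors. For small slack and a base class of Natarajan dimension $d$, it is $\tilde\Theta\big(d(\gamma+1/k)/(\gamma\varepsilon)^2\big)$, so the familiar factor $1/\gamma^2$ drops to $1/\gamma$ when there are many labels. Finally, for every list size below $\nu$, we find the exact accuracy that efficient boosting can guarantee. A polynomial-time algorithm attains it, and any fixed improvement requires exponentially many calls to the weak learner.

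## 1 Introduction

In agnostic classification, a learner receives independent examples from an unknown distribution $\mathcal D$ over $\mathcal X\times[k]$. Its goal is to predict labels almost as well as the best member of a reference class $\mathcal F\subseteq[k]^{\mathcal X}$. We also consider *$L$-list predictors*, which assign to each point a set of at most $L$ labels. Classifiers are the case $L=1$. Write
$$
\operatorname{acc}_{\mathcal D}(g)=\mathbb P_{(x,y)\sim\mathcal D}[y\in g(x)],\qquad \operatorname{err}_{\mathcal D}(g)=1-\operatorname{acc}_{\mathcal D}(g),\qquad \tau=\inf_{f\in\mathcal F}\operatorname{err}_{\mathcal D}(f).
$$
For simplicity, we assume that some $f^\star\in\mathcal F$ attains the infimum.

Agnostic boosting asks whether error $\tau+\varepsilon$ can be reached using a learner with a much poorer guarantee. For two labels, da Cunha, Høgsgaard, Paudice and Sun (2025) showed that every nontrivial agnostic weak learner suffices, and they determined the sample complexity up to logarithms. Their algorithm takes exponential time, and they asked for an efficient one.

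For more labels, even the first conclusion is in doubt. A learner that merely beats random guessing on realizable data need not be boostable (Mukherjee and Schapire, 2013). We therefore ask which multiclass agnostic weak learners can be boosted, with how many examples, and how far in polynomial time.

We measure progress over random guessing by the correlation
$$
\operatorname{corr}_{\mathcal D}(h)=\frac{k\operatorname{acc}_{\mathcal D}(h)-1}{k-1}.
$$

**Definition 1.1 (Agnostic weak learner).** Let $k\ge2$, $0\le\varepsilon_0<\gamma\le1$, $\delta_0\in(0,1)$ and $\mathcal F,\mathcal H\subseteq[k]^{\mathcal X}$. An algorithm $\mathcal W:(\mathcal X\times[k])^{m_0}\to\mathcal H$ is a *$(\gamma,\varepsilon_0)$ agnostic weak learner* for $\mathcal F$, with base class $\mathcal H$, if the following holds. For every distribution $\mathcal Q$ over $\mathcal X\times[k]$, with probability at least $1-\delta_0$ over $S\sim\mathcal Q^{m_0}$,
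$$
\operatorname{corr}_{\mathcal Q}(\mathcal W(S))\ge\gamma\sup_{f\in\mathcal F}\operatorname{corr}_{\mathcal Q}(f)-\varepsilon_0 .
$$

For $k=2$ this is the definition of Ghai and Singh (2024) and da Cunha et al. (2025), with label-valued hypotheses. A *booster* receives the numerical parameters and a training sequence. It may call $\mathcal W$ on sequences of its choice, and it has no other access to $\mathcal F$ or $\mathcal H$. Throughout, $d\ge1$ is an upper bound on the Natarajan dimension of $\mathcal H$.

In terms of accuracy, the guarantee on the returned hypothesis $h$ reads
$$
\operatorname{acc}_{\mathcal Q}(h)\ge b+\gamma\operatorname{acc}_{\mathcal Q}(f)\quad\text{for all }f\in\mathcal F,\qquad\text{where } b=\frac{1-\gamma-(k-1)\varepsilon_0}{k}. \tag{1}
$$
Let $a=b+\gamma$ be the accuracy promised on realizable data, so that $1/k<a\le\gamma+1/k$. Writing $b_+=\max\{b,0\}$, define
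$$
\rho=a-b_+,\qquad \nu=\frac{1-kb_+}{\rho}=\min\Big\{1+\frac{(k-1)\varepsilon_0}{\gamma},\ \frac1a\Big\},\qquad j=\lfloor\nu\rfloor,\qquad \theta=(j+1-\nu)\rho .
$$
We call $\nu\in[1,k)$ the *ambiguity* of the weak learner. If $b\ge0$, then $\rho=\gamma$. If $\nu<2$, then
$$
\theta=2a-1+(k-2)b_+=\max\{\gamma-(k-1)\varepsilon_0,\ 2a-1\}\qquad\text{and}\qquad a=\Theta(\gamma+1/k). \tag{2}
$$
For two labels we always have $\nu<2$ and $\theta=\gamma-\varepsilon_0$.

Our first result gives the statistical limits. It applies even to learners that know $\mathcal F$ and $\mathcal H$.

**Theorem 1.2.** There is a universal constant $c>0$ such that the following holds for all $k,\gamma,\varepsilon_0,\delta_0$.

**(a)** Let $\nu>L+1$. There is a $(\gamma,\varepsilon_0)$ agnostic weak learner with $d=1$ whose reference class has the following property. For every $m$, every algorithm that outputs an $L$-list predictor from $m$ examples has expected error at least $1/(2L+2)$ on some distribution with $\tau=0$.

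**(b)** Let $1<\nu<2$ and $d\ge4\log_2(3k/\theta^2)$, and put
$$
N=\max\Big\{2,\Big\lceil\frac{da}{32\,\theta^2\log_2(3/\theta^2)}\Big\rceil\Big\}.
$$
There is a $(\gamma,\varepsilon_0)$ agnostic weak learner, with a base class of dimension at most $d$, whose reference class has the following property. For every $\tau\in(0,1/2)$ and $m\ge 9N/(\tau(1-2\tau)^2)$, every algorithm that outputs a classifier from $m$ examples has expected error at least $\tau+c\sqrt{\tau N/m}$ on some distribution with optimal error $\tau$.

The next theorem matches both limits.

**Theorem 1.3.** There is a universal constant $C$ such that the following holds for every $(\gamma,\varepsilon_0)$ agnostic weak learner, every $\mathcal D$, every $m\ge2$ and every $\delta\in(0,1)$. Let
$$
\beta=\frac{j^2\,d\,a\ln^2(mk)}{\theta^2m}+\frac{\ln(1/\delta)}m .
$$

**(a)** From $m$ examples, a booster returns a $j$-list predictor $g$ that satisfies, with probability at least $1-\delta$,
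$$
\operatorname{err}_{\mathcal D}(g)\le\tau+\sqrt{C\tau\beta}+C\beta .
$$

**(b)** From $2m$ examples, a booster returns a $(j+1)$-list predictor with expected error at most $\tau+Cj\beta$, where $\beta$ is evaluated at $\delta=1/m$.

Thus $\nu=2$ is the threshold for ordinary classification. An arbitrarily small advantage over random guessing can be boosted, provided that $\varepsilon_0<\gamma/(k-1)$. For $0<\varepsilon_0\le\gamma/(2k)$, the two theorems give the worst-case sample complexity
$$
\tilde\Theta\Big(\frac{d}{\varepsilon^2}\Big(\frac1\gamma+\frac1{k\gamma^2}\Big)\Big) \tag{3}
$$
for small $\varepsilon$. Once $k\ge1/\gamma$, the dependence on $1/\gamma$ is linear. Theorem 1.3(b) shows that one spare label removes the square-root term altogether.

The boosters of Theorem 1.3 take exponential time. To describe what efficient boosters can do, let
$$
\zeta^\star=1-\frac\gamma\rho\,\tau,\qquad
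\Phi_L(\zeta)=\begin{cases}L\cdot\max\Big\{\dfrac{\zeta}{\nu},\ \dfrac1j\Big(1-\dfrac{1-\zeta}{j+1-\nu}\Big)\Big\}&\text{if }L<\nu,\\[2mm] \zeta&\text{if }L\ge\nu .\end{cases}
$$
When $b\ge0$, the number $\zeta^\star$ is simply the optimal accuracy.

**Theorem 1.4.** Fix $k,\gamma,\varepsilon_0,\delta_0$, a list size $L<\nu$, a number $\tau>0$ with $\zeta^\star\ge\nu/k$, and $\varepsilon>0$. There is $c>0$ such that, for every sufficiently large $d$, there is an $m_0$ with the following property. For every $m$ and every booster that uses $m$ examples and at most $e^{cd}$ calls, there is an instance of Definition 1.1, with these parameters and optimal error $\tau$, on which the returned $L$-list predictor has expected accuracy at most $\Phi_L(\zeta^\star)+\varepsilon$.

The restriction $\zeta^\star\ge\nu/k$ only excludes the range in which $\Phi_L(\zeta^\star)$ is below $L/k$, the accuracy of a random list.

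**Theorem 1.5.** There are a universal constant $C$ and a polynomial-time booster with the following property. Let $L\ge1$, let $\varepsilon,\delta\in(0,1)$, and suppose that
$$
m\ge C\,\frac{d\,a\ln^4(mk)+\gamma^2\ln(2/\delta)}{\rho^2\varepsilon^2}.
$$
The booster uses $2m$ examples and $T=O\big(a\ln k/(\rho\varepsilon)^2\big)$ rounds, each with $O\big(\ln(2T/\delta)/(1-\delta_0)\big)$ calls to $\mathcal W$. With probability at least $1-\delta$, it returns an $L$-list predictor $g$ with
$$
\operatorname{acc}_{\mathcal D}(g)\ge\Phi_L(\zeta^\star-\varepsilon)-\varepsilon .
$$

So $\Phi_L(\zeta^\star)$ is the exact limit of efficient boosting for $L<\nu$. Three cases illustrate the result.

- **Small slack.** Since $\gamma/\rho\le\nu$, we have $1-\Phi_1(\zeta^\star)\le\tau+2(\nu-1)$. If $\varepsilon_0=O(\varepsilon\gamma/k)$, we therefore get excess error $O(\varepsilon)$ in polynomial time, with the near-optimal sample size (3). The number of rounds also becomes linear in $1/\gamma$ for $k\ge1/\gamma$.
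- **Approximation algorithms.** If $b=0$, the weak learner is a $\gamma$-approximation for maximizing accuracy. It can be converted in polynomial time into a $\lceil1/\gamma\rceil$-list learner with error $\tau+\varepsilon$, using $\tilde O(d/(\gamma\varepsilon^2))$ examples.
- **Three regimes.** If $b\ge0$ and $\nu$ is not an integer, the cost of reaching error $\tau+\varepsilon$ on all distributions, for small $\varepsilon$, is as follows.

| List size | Agnostic boosting |
|---|---|
| $L<\lfloor\nu\rfloor$ | impossible |
| $L=\lfloor\nu\rfloor$ | possible, but only with exponentially many calls |
| $L>\lfloor\nu\rfloor$ | possible in polynomial time |

### 1.1 Related Works

The closest work is that of da Cunha et al. (2025). For $k=2$ and binary base classes, Theorems 1.2(b) and 1.3(a) recover their bounds up to logarithms. Da Cunha, Høgsgaard and Paudice (2026) improve their running time to a polynomial in $m$ whose degree grows with $m_0$. Theorem 1.4 shows that an exponential dependence on the parameters of the weak learner is unavoidable. Both papers treat only two labels, where there is no threshold, no use for lists, and $a=\Theta(1)$.

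Binary agnostic boosting goes back to Ben-David, Long and Mansour (2001). Efficient algorithms were given by Gavinsky (2003), Kalai and Kanade (2009), Feldman (2010), Brukhim, Chen, Hazan and Moran (2020), and Ghai and Singh (2024, 2025). The two algorithms of Ghai and Singh use $\tilde O(d/(\gamma\varepsilon)^3)$ examples, most of which may be unlabeled in the later one. For $\nu<2$, the second branch of $\Phi_1$ corresponds to error $\gamma\tau/\theta$. Binary guarantees of this multiplicative form are due to Gavinsky and Feldman, and Gavinsky also proved a lower bound within a constant factor.

Realizable multiclass boosting is studied by Mukherjee and Schapire (2013), Brukhim, Daniely, Mansour and Moran (2023), and Bressan et al. (2025). The latter two obtain lists from learners that are too weak to give classifiers. For $b\le0$, our list size $\lfloor1/a\rfloor$ is the one familiar from that setting. For $b>0$, the agnostic guarantee can give much shorter lists.

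Hazan and Singh (2021) boost learners for general linear losses, centered at a random predictor as in Definition 1.1. Raman and Tewari (2022) give multiclass agnostic boosters under other weak learning conditions. In both works the additive slack of the weak learner persists in the final guarantee. To our knowledge, the threshold $\nu$, the rate (3) and the exact limit $\Phi_L$ are new for multiclass problems. We credit individual techniques where we use them.

## 2 Additional Notations

We assume that $\mathcal X$ is countable. A sequence written in place of a distribution stands for its empirical distribution. The letter $C$ denotes universal constants whose values may change. Running time counts arithmetic operations, calls to $\mathcal W$ and evaluations of the returned hypotheses. For $p\in\mathbb R^k$ and $R\subseteq[k]$, we write $p(R)=\sum_{y\in R}p_y$.

A *vote* $P\in\operatorname{conv}(\mathcal H)$ is a finitely supported distribution over $\mathcal H$. It assigns to $x$ the probability vector $P(x)$ with entries $P(x)_y=\mathbb P_{h\sim P}[h(x)=y]$. We often use the inequalities $0<\theta\le\rho\le\min\{a,\gamma\}\le1$.

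The Natarajan dimension of $\mathcal H$ is the largest number of points that can each be assigned two distinct labels so that $\mathcal H$ realizes every choice among them. We use four standard facts.

**(F1)** The class $\mathcal H$ has at most $(mk)^{2d}$ restrictions to any $m$ points (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4).

**(F2)** Suppose that a class of predictors has at most $\Pi$ error patterns on any $2m$ examples, and let $u=\ln(4\Pi/\delta)/m$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, all its members satisfy
$$
\operatorname{err}_{\mathcal D}\le\operatorname{err}_S+C\big(\sqrt{u\operatorname{err}_S}+u\big)\qquad\text{and}\qquad|\operatorname{err}_{\mathcal D}-\operatorname{err}_S|\le C\sqrt u
$$
(see Boucheron, Bousquet and Lugosi, 2005).

**(F3)** Let $D\ge1$. Suppose that a class of $[0,1]$-valued functions has, on any $m$ points and for every $\eta\in(0,1]$, a sup-norm $\eta$-cover of size at most $e^{D/\eta^2}$. With probability at least $1-\delta$, all empirical means are within
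$$
C\Big(\sqrt{D/m}\,\ln(2m)+\sqrt{\ln(2/\delta)/m}\Big)
$$
of their expectations. This is Dudley's entropy integral, truncated at $1/m$, combined with symmetrization and McDiarmid's inequality.

**(F4)** Let a binary class have VC dimension $N\ge2$, let $\tau\in(0,1/2)$, and let $m\ge\frac{N-1}{2\tau}\max\{9,(1-2\tau)^{-2}\}$. Every learner has expected excess error at least $e^{-8}\sqrt{(N-1)\tau/(24m)}$ on some distribution with optimal error $\tau$ (Devroye, Györfi and Lugosi, 1996, Theorem 14.5).

## 3 Our argument

We first explain where $\nu$ comes from. By the minimax theorem, (1) implies that for every $f\in\mathcal F$ and every finite set of points there is a vote with
$$
P(x)_y\ge b+\gamma\,\mathbb 1\{f(x)=y\}\qquad\text{for all these }x\text{ and all }y. \tag{4}
$$
A realizable weak learner would constrain only the coordinate $y=f(x)$. An agnostic one also guarantees a share $b_+$ to every wrong label. This leaves mass $1-kb_+$ to distribute, of which the correct label takes at least $\rho$. Hence at most $\nu=(1-kb_+)/\rho$ labels can look like the correct one.

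Moreover, deciding whether a label has share at least $a$ only requires estimating a Bernoulli mean of about $a$, whose variance is at most $a$. This is the source of the factor $\gamma+1/k$.

The upper bounds follow from four steps, which we state here. The remaining proofs, including those of the lower bounds, are in the appendices.

### 3.1 From votes to fractional lists

For a probability vector $p$ on $[k]$, define
$$
z_y(p)=\min\Big\{1,\frac{(p_y-b_+)_+}{\rho}\Big\},\qquad
\lambda(p)=\max_{\emptyset\ne R\subseteq[k]}\frac{(z(R)-\nu)_+}{|R|},\qquad
Z_y(p)=\big(z_y(p)-\lambda(p)\big)_+ .
$$

**Lemma 3.1.** We have $Z(p)\in[0,1]^k$ and $\sum_yZ_y(p)\le\nu$. Moreover, $\|Z(p)-Z(p')\|_\infty\le2\|z(p)-z(p')\|_\infty$.

*Proof.* If the support $R$ of $Z$ is nonempty, then $Z(R)=z(R)-|R|\lambda\le\nu$. As a function of $z$, the number $\lambda$ is a maximum of functions that are $1$-Lipschitz in the sup norm. ∎

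We regard $Z(p)$ as a fractional list of size $\nu$. We enforce the size constraint by subtracting a common level because this keeps the Lipschitz constant independent of $k$.

### 3.2 Boosting the fractional lists

Algorithm 1 uses two kinds of weights. The weight $u_i$ asks for more votes on the observed label. It is bounded, so a noisy example has limited influence. The weights $v_i$ ask for more votes *outside* any set of labels that has collected too many. These requests are safe on every example, because (4) promises a share $b$ to all labels. Keeping separate weights for each example follows Brukhim et al. (2020), and presenting altered labels follows Kalai and Kanade (2009) and Feldman (2010).

---

**Algorithm 1: Multiclass agnostic boosting**

**Input:** $S=((x_i,y_i))_{i=1}^m$, the weak learner $\mathcal W$, and $\eta,\delta\in(0,1)$.

Set $s=\eta\rho/(8a)$ and $T=\lceil16a(3+\ln k)/(\eta\rho)^2\rceil$. For $R\subseteq[k]$, set $c_R=1-(k-|R|)b$.

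For $t=0,\dots,T-1$:

1. Let $N_i(y)$ be the number of hypotheses among $h_1,\dots,h_t$ that predict $y$ at $x_i$.
2. Set $A_i=(1-s)^{N_i(y_i)}e^{sat}$.
3. If $b>0$, set $B_i(R)=k^{-|R|}(1+s)^{N_i(R)}e^{-sc_Rt}$ for each $R\subseteq[k]$. Otherwise set $B_i(R)=0$. Let $B_i=\sum_RB_i(R)$.
4. Set
$$
u_i=\frac{e^{sa}A_i}{1+A_i},\qquad v_i(y)=\frac{\sum_{R\not\ni y}e^{-sc_R}B_i(R)}{1+B_i},\qquad w_i(y)=u_i\mathbb 1\{y=y_i\}+v_i(y).
$$
5. Let $\mathcal Q_t$ draw $(x_i,y)$ with probability proportional to $w_i(y)$. Run $\mathcal W$ on $\lceil\ln(T/\delta)/(1-\delta_0)\rceil$ independent samples from $\mathcal Q_t^{m_0}$. Let $h_{t+1}$ be the output with the highest accuracy on $\mathcal Q_t$.

**Return** the uniform vote $P$ over $h_1,\dots,h_T$.

---

The sums over $R$ need not be enumerated. For $b>0$, put $\xi_y=k^{-1}(1+s)^{N_i(y)}e^{-sbt}$. Then
$$
B_i=e^{-s(1-kb)t}\prod_y(1+\xi_y),\qquad \sum_{R\not\ni y}e^{-sc_R}B_i(R)=e^{-s(1-kb)(t+1)}\prod_{y'\ne y}(1+e^{-sb}\xi_{y'}).
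$$
So the weights of one round take $O(mk)$ operations to compute.

**Lemma 3.2.** For every $S$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$
\frac1m\sum_{i=1}^m\big(1-Z_{y_i}(P(x_i))\big)\le\frac\gamma\rho\operatorname{err}_S(f)+\eta\qquad\text{for all }f\in\mathcal F .
$$

### 3.3 Sparsifying the vote

To generalize, we use the sampling argument of Schapire, Freund, Bartlett and Lee (1998), taking the variance into account.

**Lemma 3.3.** Let $P\in\operatorname{conv}(\mathcal H)$, $x_1,\dots,x_m\in\mathcal X$ and $\eta\in(0,1]$. There is a uniform vote $P'$ over
$$
n(\eta)=\big\lceil3a\ln(4mk)/(\rho\eta)^2\big\rceil
$$
hypotheses from the support of $P$, repetitions allowed, such that $\|Z(P'(x_i))-Z(P(x_i))\|_\infty\le2\eta$ for all $i$.

**Lemma 3.4.** With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $P\in\operatorname{conv}(\mathcal H)$ satisfies
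$$
\big|\mathbb E_{\mathcal D}Z_y(P(x))-\mathbb E_SZ_y(P(x))\big|\le C\Big(\frac{\ln^2(mk)}{\rho}\sqrt{\frac{da}m}+\sqrt{\frac{\ln(2/\delta)}m}\Big).
$$

### 3.4 Extracting the final predictor

We round by systematic sampling (Madow, 1949). Let $\pi(x)\in[0,1]^k$ have sum at most $L$. Starting at $0$, lay out consecutive half-open intervals of lengths $\pi_1(x),\dots,\pi_k(x)$. For $u\in[0,1)$, let $g_{\pi,u}(x)$ contain the labels whose interval meets $u+\mathbb Z$. This list has at most $L$ labels, and for uniform $u$ it contains $y$ with probability $\pi_y(x)$.

It remains to shrink a fractional list of size $\nu$ to size $L$.

**Lemma 3.5.** Let $Z\in[0,1]^k$ have sum at most $\nu$, let $L<\nu$, and put $\Delta=j+1-\nu$. Both vectors
$$
\pi^{(1)}_y=\frac L\nu Z_y,\qquad \pi^{(2)}_y=\frac Lj\Big(1-\frac{1-Z_y}{\Delta}\Big)_+
$$
lie in $[0,1]^k$ and have sum at most $L$.

*Proof.* Since $L\le j\le\nu$, only the sum of $\pi^{(2)}$ needs checking. Suppose that it has $r$ positive entries. If $r\le j$, the sum is at most $L$. If $r\ge j+1$, then $0<\Delta\le1$ gives
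$$
\frac jL\sum_y\pi^{(2)}_y\le r-\frac{r-\nu}{\Delta}=r-1-\frac{r-j-1}{\Delta}\le j. \qquad∎
$$

These two rules give the two branches of $\Phi_L$, and hence Theorem 1.5. For Theorem 1.3, we instead run Algorithm 1 on every relabeling of the sample, as in Hopkins, Kane, Lovett and Mahajan (2024) and da Cunha et al. (2025).

## 4 Conclusion and Future Work

The ambiguity $\nu$ determines how many labels an agnostic booster must output. For ordinary classification, the sample complexity is governed by $da/\theta^2$. For lists shorter than $\nu$, the best accuracy attainable with subexponentially many calls is $\Phi_L(\zeta^\star)$.

Several questions remain open. Our sample bounds are tight only up to logarithmic factors, and the quantitative lower bound concerns $L=1$. The impossibility result does not cover the boundary case $\nu=L+1$. We also do not know whether the fast rate of Theorem 1.3(b) can be attained in polynomial time when $b\ge0$.

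## A Analysis of the boosting algorithm

*Proof of Lemma 3.2.* In any round, all calls fail with probability at most $\delta/T$. So, with probability at least $1-\delta$, every $h_{t+1}$ satisfies (1) for $\mathcal Q_t$. Assume this, and fix $f\in\mathcal F$. In round $t$, writing $h=h_{t+1}$, the guarantee says that
$$
\sum_{i,y}w_i(y)\big(\mathbb 1\{h(x_i)=y\}-b\big)\ge\gamma\sum_iw_i(f(x_i))\ge\gamma\sum_iu_i\mathbb 1\{f(x_i)=y_i\}. \tag{5}
$$

**The potential grows slowly.** Let $\Psi_t=\sum_i[\ln(1+A_i)+\ln(1+B_i)]$, evaluated after $t$ rounds. Initially $A_i=1$ and $B_i\le(1+1/k)^k\le e$, so $\Psi_0\le3m$.

For $I\in\{0,1\}$, the inequality $(1+x)e^{-x}\le1$ gives
$$
(1-sI)e^{sa}\le1+se^{sa}(a-I),\qquad (1+sI)e^{-sc_R}\le1+se^{-sc_R}(I-c_R).
$$
The left-hand sides are the factors by which $A_i$ and $B_i(R)$ change, with $I=\mathbb 1\{h(x_i)=y_i\}$ and $I=\mathbb 1\{h(x_i)\in R\}$, respectively. Also,
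$$
\mathbb 1\{h(x_i)\in R\}-c_R=\sum_{y\notin R}\big(b-\mathbb 1\{h(x_i)=y\}\big).
$$
By concavity of the logarithm, and then by $a=b+\gamma$ and (5),
$$
\begin{aligned}
\Psi_{t+1}-\Psi_t&\le s\sum_i\Big[u_i\big(a-\mathbb 1\{h(x_i)=y_i\}\big)+\sum_yv_i(y)\big(b-\mathbb 1\{h(x_i)=y\}\big)\Big]\\
&=s\Big[\gamma\sum_iu_i-\sum_{i,y}w_i(y)\big(\mathbb 1\{h(x_i)=y\}-b\big)\Big]\\
&\le s\gamma\sum_iu_i\mathbb 1\{f(x_i)\ne y_i\}.
\end{aligned}
$$
Since $s\le1/8$, we have $u_i\le e^{sa}\le1+2sa$. Summing over the rounds yields
$$
\frac{\Psi_T}{msT}\le\gamma\operatorname{err}_S(f)+2sa+\frac3{sT}. \tag{6}
$$

**The potential controls the fractional lists.** Fix $i$, put $p=P(x_i)$, and let $A_i,B_i$ have their final values. If $p_{y_i}\le a$, then $\ln(1-s)\ge-s(1+s)$ gives $\ln A_i\ge sT(a-p_{y_i}-sa)$. Hence, in all cases,
$$
\rho\,(1-z_{y_i})\le(a-p_{y_i})_+\le\frac{\ln(1+A_i)}{sT}+sa. \tag{7}
$$
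We next show that
$$
\rho\lambda\le\frac{\ln(1+B_i)}{sT}+sa+\frac{\ln k}{sT}. \tag{8}
$$
This is trivial if $\lambda=0$. That covers the case $b\le0$, where $\sum_yz_y\le1/a=\nu$.

So let $b>0$ and $\lambda>0$, and let $R$ attain the maximum defining $\lambda$. All $z_y$ with $y\in R$ are positive, since deleting a zero entry would increase the ratio. Put $\tilde p_y=\min\{p_y,a\}$. Then $\rho z_y=\tilde p_y-b$ on $R$, and therefore $\rho\lambda|R|=\tilde p(R)-c_R$. Using $\ln(1+s)\ge s(1-s)$ and $(1-s)p_y\ge\tilde p_y-sa$, we get
$$
\ln(1+B_i)\ge\ln B_i(R)\ge-|R|\ln k+sT\big(\tilde p(R)-sa|R|-c_R\big)=|R|\big(sT(\rho\lambda-sa)-\ln k\big).
$$
This implies (8), because $|R|\ge1$ and $\ln(1+B_i)\ge0$.

Finally, $1-Z_{y_i}\le(1-z_{y_i})+\lambda$. Adding (7) and (8), averaging over $i$ and applying (6), we obtain
$$
\frac\rho m\sum_i\big(1-Z_{y_i}(P(x_i))\big)\le\gamma\operatorname{err}_S(f)+4sa+\frac{3+\ln k}{sT}.
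$$
By the choice of $s$ and $T$, each of the last two terms is at most $\eta\rho/2$. ∎

## B Generalization of fractional lists

*Proof of Lemma 3.3.* Let $P'$ be the uniform vote over $n=n(\eta)$ independent draws from $P$. Fix $i$ and $y$, and write $p=P(x_i)_y$ and $p'=P'(x_i)_y$.

If $p\le a$, Bernstein's inequality and $\rho\eta\le a$ give
$$
\mathbb P[|p'-p|>\rho\eta]\le2\exp\Big(-\frac{n\rho^2\eta^2}{3a}\Big)\le\frac1{2mk}.
$$
If $p>a$, then by stochastic domination the event $p'<a-\rho\eta$ is no more likely than when $p=a$. In both cases,
$$
|\min\{p',a\}-\min\{p,a\}|\le\rho\eta
$$
except with probability at most $1/(2mk)$.

By a union bound, some outcome satisfies this for all $i$ and $y$. The coordinate $z_y$ is a $(1/\rho)$-Lipschitz function of $\min\{p,a\}$, so Lemma 3.1 completes the proof. ∎

*Proof of Lemma 3.4.* By (F1), uniform votes over $n(\eta/2)$ hypotheses have at most $(mk)^{2d\,n(\eta/2)}$ restrictions to $m$ points. By Lemma 3.3, they give a sup-norm $\eta$-cover of the functions $(x,y)\mapsto Z_y(P(x))$. The logarithm of its size is at most $D/\eta^2$, with $D=Cda\ln^2(mk)/\rho^2$. Now apply (F3). ∎

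## C Agnostic boosting proofs

*Proof of Theorem 1.5.* Run Algorithm 1 on the first $m$ examples, denoted by $S$, with parameters $\varepsilon/3$ and $\delta/4$. By Hoeffding's inequality,
$$
\frac\gamma\rho\big(\operatorname{err}_S(f^\star)-\tau\big)\le\frac\varepsilon3
$$
with probability at least $1-\delta/4$. The deviation in Lemma 3.4 is at most $\varepsilon/3$ with the same probability. Together with Lemma 3.2, this gives
$$
\mathbb E_{\mathcal D}Z_y(P(x))\ge\zeta^\star-\varepsilon .
$$

If $L\ge\nu$, let $\pi(x)=Z(P(x))$. Otherwise consider both rules of Lemma 3.5. Each is bounded below by an increasing affine function of $Z_y$, and the maximum of these two functions is $\Phi_L$. In either case some rule satisfies $\mathbb E_{\mathcal D}\pi_y(x)\ge\Phi_L(\zeta^\star-\varepsilon)$. By averaging over $u$, some $g_{\pi,u}$ has at least this accuracy.

Return the predictor $g_{\pi,u}$ with the smallest error on the other $m$ examples. For a fixed rule and example, the successful values of $u$ form an interval modulo $1$. So there are $O(m)$ error patterns on any $2m$ examples, and the minimizer can be found in polynomial time. By (F2), with probability at least $1-\delta/4$ this selection loses at most $\varepsilon$. ∎

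*Proof of Theorem 1.3(a).* Put
$$
\kappa=1-\frac\nu{j+1}=\frac{\theta}{(j+1)\rho},\qquad n=n(\kappa/4),\qquad g_P(x)=\Big\{y:Z_y(P(x))>\frac\nu{j+1}\Big\}.
$$
By Lemma 3.1, $g_P$ is a $j$-list predictor. Let $\mathcal G$ consist of the predictors $g_P$ for all uniform votes $P$ over $n$ members of $\mathcal H$. This class does not depend on the sample. By (F1), the logarithm of its number of restrictions to $2m$ points is at most
$$
2dn\ln(2mk)\le Cj^2da\ln^2(mk)/\theta^2. \tag{9}
$$

The booster runs Algorithm 1, with parameters $\kappa/(4m)$ and $\delta/3$, on each of the $k^m$ relabelings of $x_1,\dots,x_m$. It collects all the weak hypotheses obtained. Let $\mathcal G_0\subseteq\mathcal G$ be the finite class built from these hypotheses. The booster returns a minimizer $g$ of the empirical error over $\mathcal G_0$, computed with the original labels.

Consider the run on the labels $f^\star(x_i)$. With probability at least $1-\delta/3$, Lemma 3.2 holds for it. The summands in that lemma are nonnegative, so its output satisfies $Z_{f^\star(x_i)}(P(x_i))\ge1-\kappa/4$ for every $i$. Lemma 3.3 gives a vote $P'$ over $n$ collected hypotheses with
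$$
Z_{f^\star(x_i)}(P'(x_i))\ge1-\frac{3\kappa}4>\frac\nu{j+1}.
$$
Therefore
$$
\text{some }g^\star\in\mathcal G_0\text{ satisfies }f^\star(x_i)\in g^\star(x_i)\text{ for all }i. \tag{10}
$$
In particular, $\operatorname{err}_S(g)\le\operatorname{err}_S(f^\star)$.

By Bernstein's inequality, $\operatorname{err}_S(f^\star)\le\tau+C(\sqrt{\tau\beta}+\beta)$ with probability at least $1-\delta/3$. By (F2) and (9), with the same probability,
$$
\operatorname{err}_{\mathcal D}(g)\le\operatorname{err}_S(g)+C\big(\sqrt{\beta\operatorname{err}_S(g)}+\beta\big).
$$
Combining these bounds proves the claim. ∎

The next proof uses exponential weights. That longer lists can remove square-root regret was observed in online learning by Moran, Sharon, Tsubari and Yosebashvili (2023).

*Proof of Theorem 1.3(b).* Build $\mathcal G_0$ from the first $m$ examples, with $\delta=1/m$. Keep one representative of each restriction to $x_1,\dots,x_m$, and call the resulting class $\mathcal G_1$. By (9), $\ln|\mathcal G_1|\le Cm\beta$.

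Property (10) passes to $\mathcal G_1$. Apply (F2) to $\mathcal G$ and to the distribution of $(x,f^\star(x))$. It follows that, with probability at least $1-1/m$, some $g^\star\in\mathcal G_1$ omits $f^\star(x)$ with probability at most $C\beta$. This predictor has error at most $\tau+C\beta$.

Now process the remaining examples $(x'_t,y'_t)$ for $t=1,\dots,m$. Every $g\in\mathcal G_1$ starts with weight $1$, and its weight is multiplied by $1+1/j$ whenever $y'_t\in g(x'_t)$. Before step $t$, let $p_t(x,y)$ be the fraction of the weight on predictors with $y\in g(x)$. Set
$$
\pi^t_y(x)=\min\{1,(1+1/j)\,p_t(x,y)\}.
$$
Since $\sum_yp_t(x,y)\le j$, the vector $\pi^t(x)$ has sum at most $j+1$.

Step $t$ multiplies the total weight by $1+p_t(x'_t,y'_t)/j$. Since $\ln(1+1/j)\ge1/(j+1)$, every $p\in[0,1]$ satisfies
$$
\frac{\ln(1+p/j)}{\ln(1+1/j)}\le\min\{1,(1+1/j)p\}.
$$
Comparing the final total weight with the weight of $g^\star$ therefore gives
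$$
\sum_t\pi^t_{y'_t}(x'_t)\ge\sum_t\mathbb 1\{y'_t\in g^\star(x'_t)\}-(j+1)\ln|\mathcal G_1| .
$$
Return $g_{\pi^t,u}$ for independent uniform $t\in[m]$ and $u\in[0,1)$. The rule $\pi^t$ is independent of $(x'_t,y'_t)$. Taking expectations, the expected error is at most
$$
\tau+C\beta+\frac1m+C(j+1)\beta,
$$
which is of the required form. ∎

## D Lower Bounds

Each construction uses a slightly smaller slack $\varepsilon_0'\in[0,\varepsilon_0)$, to leave room for the sampling error of the weak learner. This is possible because $\nu>1$ implies $\varepsilon_0>0$. Primes denote the quantities computed from $(k,\gamma,\varepsilon_0')$. They satisfy
$$
b<b'\le\frac{1-\gamma}k,\qquad a<a',\qquad\rho\le\rho',\qquad\nu'\le\nu,
$$
and $b',a',\rho',\nu'$ tend to $b,a,\rho,\nu$ as $\varepsilon_0'\uparrow\varepsilon_0$. For $r\in[k]$, define the probability vector
$$
p^{(r)}_y=b'_++\frac{\rho'\nu'}r\,\mathbb 1\{y\le r\}. \tag{11}
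$$

**Lemma D.1.** Let $\mathcal H$ be finite. Suppose that for every $f\in\mathcal F$ some vote satisfies $P(x)_y\ge b'+\gamma\mathbb 1\{f(x)=y\}$ for all $x$ and $y$. Then empirical risk minimization over $\mathcal H$ is a $(\gamma,\varepsilon_0)$ agnostic weak learner for $\mathcal F$, with $m_0=O\big(\ln(2|\mathcal H|/\delta_0)/(b'-b)^2\big)$.

*Proof.* Averaging over $(x,y)\sim\mathcal Q$ gives $\max_h\operatorname{acc}_{\mathcal Q}(h)\ge b'+\gamma\operatorname{acc}_{\mathcal Q}(f)$ for every $f$. By Hoeffding's inequality and a union bound, the empirical minimizer loses at most $b'-b$, with probability at least $1-\delta_0$. ∎

### D.1 The threshold

*Proof of Theorem 1.2(a).* Choose $\varepsilon_0'$ with $\nu'\ge L+1$. Let $\mathcal X=\mathbb N$ and $\mathcal F=[L+1]^{\mathcal X}$, and let $\mathcal H$ consist of the $k$ constant functions.

The vote $p^{(L+1)}$ gives at least $b'_++\rho'=a'$ to each label in $[L+1]$, and at least $b'$ to every label. So Lemma D.1 provides a weak learner.

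Label a uniform point of $[2m]$ by a function whose values are independent and uniform in $[L+1]$. At least half of the points are unseen. At each of them, a list of $L$ labels fails with probability at least $1/(L+1)$. Averaging over the function proves the claim. ∎

### D.2 The sample complexity

We use Hadamard blocks, as do Alon, Gonen, Hazan and Moran (2023) and da Cunha et al. (2025). Here each weak hypothesis is active on only a fraction of the blocks, and elsewhere it predicts a label that never occurs in the data.

*Proof of Theorem 1.2(b).* By (2), we can choose $\varepsilon_0'$ so that $\theta\le\theta'\le2\theta$. Put $v=1-(k-2)b'_+$. Then
$$
\frac{v+\theta'}2=a',\qquad \frac{v-\theta'}2=b'_++\rho'(\nu'-1)\ge b'_+ . \tag{12}
$$
In particular, $\theta'\le v$ and $a\le a'\le v\le1$.

Let $n_0$ be the largest power of two that is at most $(v/\theta')^2$, and let $r=\lfloor1/v\rfloor$. Then
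$$
\frac{a}{16\theta^2}\le\frac v{4\theta'^2}\le rn_0\le\frac1{\theta^2}.
$$
Put $\ell=\log_2(3/\theta^2)$ and $M=\lfloor(d-\log_2k)/\ell\rfloor$. The assumption on $d$ gives $M\ge d/(2\ell)\ge2$. The domain consists of $M$ groups, each made of $r$ blocks of $n_0$ points. It has $Mrn_0\ge N$ points.

Identify the labels $1,2$ with $+1,-1$, and let $\chi_1,\dots,\chi_{n_0}$ be the rows of a Hadamard matrix. A member of $\mathcal H$ is specified by a filler label in $\{3,\dots,k\}$ and, in each group, at most one active block with a pattern $\pm\chi_i$. It predicts the pattern on each active block and the filler elsewhere. If $v=1$, which includes the case $k=2$, we require the single block of each group to be active and use no filler. Thus
$$
|\mathcal H|\le k(2rn_0+1)^M\le2^d,
$$
so the Natarajan dimension is at most $d$.

Let $f$ be any function with values in $\{1,2\}$. On a block, write $f=\sum_i\hat f_i\chi_i$. Since $\sum_i\hat f_i^2=1$, we have $\sum_i|\hat f_i|\le\sqrt{n_0}\le v/\theta'$. Hence some distribution over the patterns $\pm\chi_i$ has mean $(\theta'/v)f$ on that block.

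Draw a hypothesis as follows. In each group, select each block with probability $v$, and no block with the remaining probability $1-rv$. On the selected block, draw a pattern from the distribution above. Draw the filler independently and uniformly.

The resulting vote gives $(v+\theta')/2$ to $f(x)$, gives $(v-\theta')/2$ to the other label in $\{1,2\}$, and gives $b'_+$ to each remaining label. By (12), Lemma D.1 applies to any class of $\{1,2\}$-valued functions on this domain.

Choose such a class $\mathcal F$ of VC dimension $N$. On data with labels in $\{1,2\}$, predicting other labels never helps, so (F4) finishes the proof. ∎

### D.3 The number of calls

We construct a weak learner that reveals the target only when a hypothesis independent of the target would fail its guarantee. Withholding information in this way is in the spirit of Kalai and Servedio (2005).

*Proof of Theorem 1.4.*

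**Parameters.** Let $\zeta'=1-\gamma\tau/\rho'$, and let $\Phi_L'$ be defined from $\nu'$. As $\varepsilon_0'\uparrow\varepsilon_0$, we have $\Phi'_L(\zeta')\to\Phi_L(\zeta^\star)$. This is immediate if $\nu$ is not an integer. If $\nu$ is an integer and $\nu'\uparrow\nu$, the second branch tends to $-\infty$ because $\zeta^\star<1$, while the first tends to $L\zeta^\star/\nu=\Phi_L(\zeta^\star)$.

Fix $\varepsilon_0'$ such that $L<\nu'$ and $\Phi_L'(\zeta')\le\Phi_L(\zeta^\star)+\varepsilon/2$. Put $\sigma=(b'-b)/2$ and $t=\lfloor d/10\rfloor$.

For $j'\le r\le k$, let
$$
\zeta_r=\min\{1,\nu'/r\},\qquad q_r=1-\frac{\rho'}\gamma(1-\zeta_r).
$$
Then $1/r\le\zeta_r\le q_r\le1$. By (11),
$$
b'+\gamma q_r=b'_++\rho'\zeta_r\le p^{(r)}_y\qquad\text{for all }y\le r. \tag{13}
$$

On $[\nu'/k,1]$, the function $\Phi_L'$ is the linear interpolation of the points $(\zeta_r,L/r)$. Indeed, its two branches meet at $\zeta_{j'+1}$, the first passes through the points with $r\ge j'+1$, and the second passes through $(1,L/j')$. Since $\zeta'\ge\zeta^\star\ge\nu'/k$, there are two consecutive indices $r$ and weights $\omega_r\ge0$, summing to one, such that
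$$
\sum_r\omega_r\zeta_r=\zeta',\qquad\sum_r\omega_r\frac Lr=\Phi_L'(\zeta'). \tag{14}
$$

**The distribution.** For each of these two indices, take a region of $K$ points, where $K$ will be large. Draw a target $f$ whose values are independent, and uniform in $[r]$ on region $r$. Let $\mathcal F=\{f\}$.

The distribution $\mathcal D$ selects region $r$ with probability $\omega_r$ and then a uniform point $x$ in it. The label is $f(x)$ with probability $q_r$, and otherwise is uniform in $[r]\setminus\{f(x)\}$. If $r=1$, then $q_r=1$, so this is well defined. By (14),
$$
\operatorname{err}_{\mathcal D}(f)=\frac{\rho'}{\gamma}(1-\zeta')=\tau .
$$

**The base class.** Let $\mathcal H_0$ consist of the functions that are constant on each region, apart from at most $t$ exceptional points in total. Let $\mathcal H=\mathcal H_0\cup\{f\}$.

Given $10t$ points with two designated labels each, the number of choices among these labels that $\mathcal H$ realizes is at most
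$$
k^2\sum_{i\le t}\binom{10t}i2^i+1\le k^2(20e)^t+1 .
$$
For large $d$ this is less than $2^{10t}$. So $\mathcal H$ has Natarajan dimension at most $d$.

**The weak learner.** On an input sequence $Q$, let $h_Q$ be the first maximizer of $\operatorname{acc}_Q$ in a fixed ordering of $\mathcal H_0$. The learner $\mathcal W$ returns $h_Q$ if
$$
\operatorname{acc}_Q(h_Q)\ge b+\sigma+\gamma\operatorname{acc}_Q(f), \tag{15}
$$
and returns $f$ otherwise.

We check Definition 1.1 for an arbitrary distribution $\mathcal Q$. By (F1) and (F2), there is an $m_0$, depending only on $d,k,\sigma,\delta_0$, for which all empirical accuracies in $\mathcal H$ are within $\sigma/4$ of the true ones with probability at least $1-\delta_0$. Assume this event.

If $h_Q$ is returned, then (15) implies (1). If $f$ is returned, then, since $\mathcal H_0$ contains the constants,
$$
\frac1k\le\operatorname{acc}_Q(h_Q)<b'+\gamma\operatorname{acc}_{\mathcal Q}(f).
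$$
As $b'\le(1-\gamma)/k$, this gives $\operatorname{acc}_{\mathcal Q}(f)\ge1/k$. Hence $(1-\gamma)\operatorname{acc}_{\mathcal Q}(f)\ge b$, which is (1) for $h=f$.

**A fixed query rarely reveals the target.** Condition on a training sequence whose points are distinct. The values $f(x)$ remain independent. In region $r$, each label in $[r]$ has conditional probability at most $q_r$. Indeed, this probability is $1/r$ at an unseen point, and it is $q_r$ or $(1-q_r)/(r-1)$ at a training point. By (13) and $b'\le b'_+$, every $x$ in region $r$ therefore satisfies
$$
b'+\gamma\,\mathbb P[f(x)=y]\le p^{(r)}_y\qquad\text{for all }y\in[k]. \tag{16}
$$

Fix a query $Q$, and let $Q(x,y)$ and $Q(x)$ denote its empirical masses. Call $x$ *heavy* if $Q(x)>1/t$, and *light* otherwise. There are at most $t$ heavy points. Predicting the most frequent label at a heavy point gains
$$
\max_yQ(x,y)\ge\gamma Q(x,f(x))+(1-\gamma)\frac{Q(x)}k\ge\gamma Q(x,f(x))+b'Q(x).
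$$
On the light points of region $r$, the best constant does at least as well as a constant drawn from $p^{(r)}$. Let $U=\sum_{x\text{ light}}Q(x,f(x))$. Combining these choices and using (16), we obtain
$$
\operatorname{acc}_Q(h_Q)\ge b'+\gamma\operatorname{acc}_Q(f)-\gamma(U-\mathbb EU).
$$
So (15) can fail only if $U-\mathbb EU>\sigma$. The summands of $U$ are independent and lie in $[0,Q(x)]$, and $\sum_{x\text{ light}}Q(x)^2\le1/t$. By Hoeffding's inequality, the failure probability is at most $e^{-2\sigma^2t}$.

**Conclusion.** Run the booster with the oracle $Q\mapsto h_Q$ in place of $\mathcal W$, stopping it with an arbitrary output if it attempts more than $e^{\sigma^2t}$ calls. This oracle does not depend on $f$. Given the training sequence and the booster's randomness, all queries and the output are therefore fixed.

By a union bound, all these queries satisfy (15), except with probability at most $e^{-\sigma^2t}$. In that case the run coincides with the real one.

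At an unseen point of region $r$, the label is conditionally uniform in $[r]$, so the output of the simulated run is correct with probability at most $L/r$. The training points have mass at most $m/K$, and they are distinct except with probability at most $m^2/K$. By (14), the expected accuracy of the real output is at most
$$
\Phi_L'(\zeta')+e^{-\sigma^2t}+\frac{m+m^2}K .
$$
For large $d$ and $K$, this is at most $\Phi_L(\zeta^\star)+\varepsilon$. By averaging, some fixed $f$ satisfies the same bound. The theorem follows with $c=\sigma^2/20$. ∎
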